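# A Short Proof of Safe Screening for $L_1$-Regularized $L_2$-SVM via Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning a sparse support vector machine (SVM) requires fitting it for many values of the regularization parameter. Safe screening shortens this process by using one fit to certify that some features have zero weight in the next. For the $L_1$-regularized $L_2$-SVM, Zhao, Liu, and Cox obtain such a certificate by optimizing a linear function over the nonnegative part of a hyperball. This paper gives a short, self-contained proof of their result. The proof uses one observation twice: clipping a vector from above cannot increase its inner product with a nonnegative vector. Clipping the margins locates the next solution, and clipping a feature reduces its exact bound to the Cauchy–Schwarz inequality. No duality theorem, Lagrange multiplier, or enumeration of sign patterns is needed. The proof also covers boundary cases that the original argument omits.

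**Keywords:** Safe screening, sparse support vector machine, clipping.

## 1 Introduction

An $L_1$ penalty lets an SVM select features while it learns a classifier. The weight $\lambda$ of the penalty is usually chosen by training along a decreasing sequence of values. Safe screening, introduced by El Ghaoui et al. [2], removes features that provably vanish at the next value. Zhao, Liu, and Cox [1] developed such a rule for the squared hinge loss. Their main result, spread over their Theorems 1–4 and the accompanying derivations, has three parts:

1. The solution at $\lambda_1$ determines an explicit set $\mathbf K$ that contains the dual solution at $\lambda_2<\lambda_1$.
2. The largest absolute correlation of a feature with a point of $\mathbf K$ can be computed exactly by monotone zero finding.
3. A feature for which this value is below 1 can be removed without changing the solution.

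The proof in [1] uses Lagrangian theory twice, first to dualize the SVM and then to optimize over $\mathbf K$. It then treats four sign patterns to prove monotonicity. An earlier preprint [3] works with a different set and distinguishes four cases for the multipliers.

Parts of the argument have other treatments. The hyperball is the analogue of the enhanced dual polytope projection ball for Lasso [4], and it arises by combining two variational inequalities, as in [5]. Later frameworks [6, 7] derive such balls from Fenchel–Rockafellar duality, but the optimization over the nonnegative part of the ball is a separate task. A breakpoint search for linear objectives over a ball with bound constraints also appears in [8, Sect. 6.3.1].

In this paper, both uses of Lagrangian theory are replaced by one elementary inequality. Each becomes a single line, Eq. (5) and Eq. (10), and the four sign patterns disappear. The inequality itself is classical: it describes projection onto the nonnegative orthant, a special case of Moreau's decomposition [9]. Certifying a candidate directly, without proving that multipliers exist, is in the spirit of Everett [10]. The screening rule and its formulas are due to [1], and the combination of two variational inequalities is retained from [1, 5]. The contribution is the shorter route between them. No result of these papers is assumed below, and Theorems 1–4 are numbered to match [1].

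## 2 $L_1$-Regularized $L_2$-SVM

Let $\mathbf f_1,\ldots,\mathbf f_m\in\mathbb R^n$ be the features, let $\mathbf y\in\{-1,+1\}^n$ be the labels, and put $\hat{\mathbf f}_j=\operatorname{diag}(\mathbf y)\mathbf f_j$. The Euclidean norm is written $\|\cdot\|$. The minimum $\mathbf c\wedge\mathbf z$, the positive part $\mathbf z_+$, and the order $\succcurlyeq$ are taken coordinatewise.

A weight vector $\mathbf w$ and a bias $b$ give the margins $\mathbf z=\sum_j w_j\hat{\mathbf f}_j+b\mathbf y$. The best slack vector for these margins is $(\mathbf 1-\mathbf z)_+$. For $\lambda>0$, the training problem is therefore

$$\min_{\mathbf w,b}\ \tfrac12\|(\mathbf 1-\mathbf z)_+\|^2+\lambda\|\mathbf w\|_1. \tag{1}$$

A minimizer exists. If both labels occur, then on each sublevel set the penalty bounds $\mathbf w$, and the loss in turn bounds $b$. Otherwise, $\mathbf w=\mathbf 0$ and $b=y_1$ give the value zero.

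The result of [1] is stated for the solution of the dual problem

$$\min_{\boldsymbol\eta\in\mathbf F}\left\|\boldsymbol\eta-\frac{\mathbf 1}{\lambda}\right\|^2,\qquad \mathbf F=\left\{\boldsymbol\eta\succcurlyeq\mathbf 0:\ \mathbf y^\top\boldsymbol\eta=0,\ |\hat{\mathbf f}_j^\top\boldsymbol\eta|\le1\ \text{for all } j\right\}. \tag{2}$$

The following lemma connects the two problems directly.

**Lemma 1 (Clipping).** *For $\mathbf c,\mathbf z\in\mathbb R^n$ and $\boldsymbol\eta\succcurlyeq\mathbf 0$,*

$$(\mathbf c\wedge\mathbf z)^\top\boldsymbol\eta\le\mathbf z^\top\boldsymbol\eta.$$

*Equality holds if $\boldsymbol\eta$ is a multiple of $(\mathbf c-\mathbf z)_+=\mathbf c-(\mathbf c\wedge\mathbf z)$.*

*Proof.* In every coordinate $\min(c_i,z_i)\le z_i$, with equality wherever $(c_i-z_i)_+\ne0$. □

Take any minimizer $(\mathbf w,b)$ of Eq. (1), and define

$$\boldsymbol\theta=\frac{(\mathbf 1-\mathbf z)_+}{\lambda},\qquad \mathbf u=\frac{\mathbf 1}{\lambda}-\boldsymbol\theta=\frac{\mathbf 1\wedge\mathbf z}{\lambda}. \tag{3}$$

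The loss has partial derivative $-\lambda\mathbf y^\top\boldsymbol\theta$ in $b$ and $-\lambda\hat{\mathbf f}_j^\top\boldsymbol\theta$ in $w_j$. Moving one variable in either direction cannot lower the objective, so

$$\mathbf y^\top\boldsymbol\theta=0,\qquad |\hat{\mathbf f}_j^\top\boldsymbol\theta|\le1,\qquad w_j\,\hat{\mathbf f}_j^\top\boldsymbol\theta=|w_j|. \tag{4}$$

In particular, $\boldsymbol\theta\in\mathbf F$.

**Proposition 1.** *Every $\boldsymbol\eta\in\mathbf F$ satisfies $\mathbf u^\top(\boldsymbol\eta-\boldsymbol\theta)\le0$. Consequently, $\boldsymbol\theta$ is the unique solution of Eq. (2).*

*Proof.* Lemma 1, the definition of $\mathbf F$, Eq. (4), and the equality case of Lemma 1 give, in this order,

$$\lambda\mathbf u^\top\boldsymbol\eta\ \le\ \mathbf z^\top\boldsymbol\eta\ \le\ \|\mathbf w\|_1\ =\ \mathbf z^\top\boldsymbol\theta\ =\ \lambda\mathbf u^\top\boldsymbol\theta. \tag{5}$$

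Hence $\|\boldsymbol\eta-\mathbf 1/\lambda\|^2=\|(\boldsymbol\eta-\boldsymbol\theta)-\mathbf u\|^2\ge\|\boldsymbol\eta-\boldsymbol\theta\|^2+\|\boldsymbol\theta-\mathbf 1/\lambda\|^2$. □

## 3 Safe Screening via Clipping

By Eq. (4), $|\hat{\mathbf f}_j^\top\boldsymbol\theta|<1$ forces $w_j=0$. It remains to enclose the unknown $\boldsymbol\theta$ in a known set and to maximize $|\hat{\mathbf f}_j^\top\boldsymbol\eta|$ over that set.

### 3.1 Constructing the Set K

Fix $\lambda_1>\lambda_2>0$. Let $\boldsymbol\theta_1,\mathbf u_1$ and $\boldsymbol\theta_2,\mathbf u_2$ be the corresponding vectors in Eq. (3), and put $\delta=1/\lambda_2-1/\lambda_1$. For $t\ge0$, the hyperballs of [1, Eq. (11)] are

$$\mathbf B_t=\{\boldsymbol\eta:\|\boldsymbol\eta-\boldsymbol\theta_1-\mathbf h_t\|\le\|\mathbf h_t\|\},\qquad \mathbf h_t=\tfrac12\big(\delta\mathbf 1+(1-t)\mathbf u_1\big).$$

Define

$$\mathbf a=\frac{\mathbf u_1}{\|\mathbf u_1\|},\qquad t^\star=1+\delta\,\frac{\mathbf a^\top\mathbf 1}{\|\mathbf u_1\|},\qquad P_{\mathbf a}(\mathbf 1)=\mathbf 1-(\mathbf a^\top\mathbf 1)\mathbf a,$$

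with $\mathbf a=\mathbf 0$ and $t^\star=1$ if $\mathbf u_1=\mathbf 0$.

**Theorem 1.** *For every $t\ge0$, $\boldsymbol\theta_2\in\mathbf B_t$. The radius is smallest at $t=t^\star\ge1$, where the center and radius are*

$$\mathbf c=\boldsymbol\theta_1+\frac\delta2P_{\mathbf a}(\mathbf 1),\qquad l=\frac\delta2\|P_{\mathbf a}(\mathbf 1)\|. \tag{6}$$

*Proof.* Let $\mathbf d=\boldsymbol\theta_2-\boldsymbol\theta_1=\delta\mathbf 1+\mathbf u_1-\mathbf u_2$. Proposition 1 gives $\mathbf u_1^\top\mathbf d\le0\le\mathbf u_2^\top\mathbf d$. Therefore

$$\|\mathbf d-\mathbf h_t\|^2-\|\mathbf h_t\|^2=(\mathbf d-2\mathbf h_t)^\top\mathbf d=(t\mathbf u_1-\mathbf u_2)^\top\mathbf d\le0. \tag{7}$$

The two terms in $2\mathbf h_t=\delta P_{\mathbf a}(\mathbf 1)+(t^\star-t)\mathbf u_1$ are orthogonal, which gives the minimum and Eq. (6). Finally, $\mathbf u_1^\top\boldsymbol\theta_1\ge0$ by Eq. (5). Thus $\mathbf u_1^\top\mathbf 1=\lambda_1(\|\mathbf u_1\|^2+\mathbf u_1^\top\boldsymbol\theta_1)\ge0$, and $t^\star\ge1$. □

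Since $\boldsymbol\theta_2$ is also nonnegative,

$$\boldsymbol\theta_2\in\mathbf K=\{\boldsymbol\eta\succcurlyeq\mathbf 0:\ \|\boldsymbol\eta-\mathbf c\|\le l\}. \tag{8}$$

### 3.2 Computing the Exact Bound

For $\mathbf f\in\mathbb R^n$, let $\mu(\mathbf f)=\min_{\boldsymbol\eta\in\mathbf K}\mathbf f^\top\boldsymbol\eta$. The bound required for feature $j$ is

$$M_j=\max_{\boldsymbol\eta\in\mathbf K}|\hat{\mathbf f}_j^\top\boldsymbol\eta|=\max\{-\mu(\hat{\mathbf f}_j),\,-\mu(-\hat{\mathbf f}_j)\}.$$

If $l=0$, then $\mathbf K=\{\mathbf c\}$ and $M_j=|\hat{\mathbf f}_j^\top\mathbf c|$. Assume $l>0$ for the rest of this subsection. For $s\ge0$, clip the scaled feature at the center:

$$\mathbf v(s)=\mathbf c\wedge s\mathbf f,\qquad \boldsymbol\theta(s)=\mathbf c-\mathbf v(s)=(\mathbf c-s\mathbf f)_+,\qquad g(s)=\|\mathbf v(s)\|^2-l^2. \tag{9}$$

This is the function $g$ of [1], where $s$ is written $1/\alpha$. It is continuous, and $\boldsymbol\theta(s)\in\mathbf K$ exactly when $g(s)\le0$.

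**Proposition 2.** *The value $g(0)$ is negative. If $g(s)=0$, then $\mu(\mathbf f)=\mathbf f^\top\boldsymbol\theta(s)$. If $g$ has no zero, then $\mu(\mathbf f)=0$.*

*Proof.* The vector $\mathbf h=\mathbf c-\boldsymbol\theta_1$ has a positive entry, because $\mathbf 1^\top\mathbf h=\frac\delta2\|P_{\mathbf a}(\mathbf 1)\|^2>0$. Since $\mathbf c\succcurlyeq\mathbf h$, it follows that $\|\mathbf c\wedge\mathbf 0\|\le\|\mathbf h\wedge\mathbf 0\|<\|\mathbf h\|=l$. Thus $g(0)<0$.

Suppose that $g(s)=0$. Then $s>0$, $\boldsymbol\theta(s)\in\mathbf K$, and $\mathbf v=\mathbf v(s)$ has norm $l$. For every $\boldsymbol\eta\in\mathbf K$, Lemma 1 and the Cauchy–Schwarz inequality give

$$s\mathbf f^\top\boldsymbol\eta\ \ge\ \mathbf v^\top\boldsymbol\eta\ \ge\ \mathbf v^\top\mathbf c-l^2\ =\ \mathbf v^\top\boldsymbol\theta(s)\ =\ s\mathbf f^\top\boldsymbol\theta(s). \tag{10}$$

If $g$ has no zero, it is negative everywhere. Then $\mathbf v(s)$ is bounded, which forces $\mathbf f\succcurlyeq\mathbf 0$ and hence $\mu(\mathbf f)\ge0$. For large $s$, the point $\boldsymbol\theta(s)\in\mathbf K$ vanishes wherever $f_i>0$, so it attains the value 0. □

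**Finding the zero.** Let $\tau_1<\cdots<\tau_k$ be the distinct positive ratios $c_i/f_i$ with $f_i\ne0$, and put $\tau_0=0$ and $\tau_{k+1}=\infty$. On the open interval $(\tau_r,\tau_{r+1})$, the set $\mathcal A_r=\{i:sf_i<c_i\}$ does not depend on $s$. There $v_i(s)$ equals $sf_i$ for $i\in\mathcal A_r$ and $c_i$ otherwise. Define

$$Q_r=\sum_{i\in\mathcal A_r}f_i^2,\qquad R_r=l^2-\sum_{i\notin\mathcal A_r}c_i^2,\qquad C_r=\sum_{i\in\mathcal A_r}c_if_i.$$

On this interval, and by continuity at its finite endpoints,

$$g(s)=Q_rs^2-R_r,\qquad \mathbf f^\top\boldsymbol\theta(s)=C_r-Q_rs. \tag{11}$$

These are Eqs. (21) and (29) of [1].

**Theorem 2.** *The function $g$ is nondecreasing on $[0,\infty)$.*

*Proof.* Eq. (11) holds on consecutive closed intervals, and each $Q_r\ge0$. □

**Theorem 3.** *If $s'=\sqrt{R_r/Q_r}$ is defined and $\tau_r\le s'\le\tau_{r+1}$, then $g(s')=0$. Moreover, for the largest $r\in\{0,\ldots,k\}$ with $g(\tau_r)<0$,*

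$$\mu(\mathbf f)=C_r-\sqrt{Q_rR_r}. \tag{12}$$

*Proof.* The first claim follows by substitution in Eq. (11). For the second, the index $r$ exists because $g(0)<0$. If $Q_r>0$, maximality of $r$ places $s'$ in $(\tau_r,\tau_{r+1}]$, and Proposition 2 gives $\mu(\mathbf f)=C_r-Q_rs'$. If $Q_r=0$, then $g$ is a negative constant on this piece, so $r=k$. By Theorem 2, $g$ then has no zero, and both sides of Eq. (12) vanish. □

### 3.3 Computing the Bound on the Whole Hyperball

Dropping the sign constraint gives a cheaper upper bound on $M_j$.

**Theorem 4.** *For every $\mathbf f\in\mathbb R^n$,*

$$\max_{\|\boldsymbol\eta-\mathbf c\|\le l}|\mathbf f^\top\boldsymbol\eta|=|\mathbf f^\top\mathbf c|+l\|\mathbf f\|.$$

*Proof.* The Cauchy–Schwarz inequality gives the upper bound. For $\mathbf f\ne\mathbf 0$, one of the points $\mathbf c\pm l\mathbf f/\|\mathbf f\|$ attains it. For $\mathbf f=\mathbf 0$, both sides vanish. □

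### 3.4 The Screening Algorithm and Its Safety

Algorithm 1 is the rule of [1], with the binary search run over the indices of the breakpoints.

> **Algorithm 1.** Screening at $\lambda_2$, given $\lambda_1$ and $\boldsymbol\theta_1$
>
> Compute $\mathbf c$ and $l$ by Eq. (6). Then, for each feature $j$:
>
> 1. If $|\hat{\mathbf f}_j^\top\mathbf c|+l\|\hat{\mathbf f}_j\|<1$, remove the feature.
> 2. Otherwise, if $l=0$, keep it.
> 3. Otherwise, for each of $\mathbf f=\pm\hat{\mathbf f}_j$, sort the breakpoints, find the last $r$ with $g(\tau_r)<0$ by binary search, and evaluate Eq. (12). Remove the feature if $\max\{-\mu(\hat{\mathbf f}_j),-\mu(-\hat{\mathbf f}_j)\}<1$.

**Theorem 5 (Safe screening).** *For any data set and any $\lambda_1>\lambda_2>0$, Algorithm 1 removes exactly the features with $M_j<1$. These features have zero weight in every minimizer of Eq. (1) at $\lambda_2$. The reduced and full problems have the same minimizers, once the removed weights are filled in with zeros.*

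*Proof.* Theorems 2–4 give the first claim. Take any minimizer at $\lambda_2$. For a removed feature, Eq. (8) gives $|\hat{\mathbf f}_j^\top\boldsymbol\theta_2|\le M_j<1$, so $w_j=0$ by Eq. (4). The reduced problem thus minimizes the same objective over a subset that contains all its minimizers. □

The cost agrees with that stated in [1]. Computing $\mathbf c$, $l$, and $g(0)$ takes $O(n)$ operations, shared by all features. Only coordinates with $f_i\ne0$ contribute to $g(s)-g(0)$, $Q_r$, and $C_r$, and $R_r=Q_r\tau_r^2-g(\tau_r)$. For a feature with $p$ nonzero entries, Step 1 therefore costs $O(p)$ and Step 3 costs $O(p\log(p+1))$.

## 4 A Study of the Boundary Cases

Section 3.2 departs from the wording of [1] in two respects. It allows $g$ to have flat pieces and no zero, and it reads $\mathcal A_r$ from the interior of an interval. A small SVM shows that both are necessary.

### 4.1 Setup

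Take

$$\mathbf y=(1,1,-1),\quad \hat{\mathbf f}_1=(1,1,1),\quad \hat{\mathbf f}_2=(1,0,0),\quad \lambda_1=\tfrac83,\quad \lambda_2=\tfrac8{15}.$$

At $\lambda_1$, the point $\mathbf w=\mathbf 0$, $b=\frac13$ gives $\boldsymbol\theta_1=(\frac14,\frac14,\frac12)$. It satisfies Eq. (4), so it is optimal by convexity. Then $\mathbf u_1=\mathbf y/8$, $\mathbf c=(\frac34,\frac34,\frac32)$, and $l^2=\frac32$. Neither feature is removed in Step 1.

### 4.2 Results

For $\mathbf f=\hat{\mathbf f}_2$, the function $g(s)=\min(s,\frac34)^2-\frac32$ is eventually constant and never vanishes. Monotonicity in Theorem 2 therefore cannot be strict, and the positive multiplier $\alpha$ asserted in [1] need not exist. Eq. (12) gives the correct minimum, 0.

For $\mathbf f=\hat{\mathbf f}_1$, the breakpoints are $\frac34$ and $\frac32$, and $g(s)=3s^2-\frac32$ on $[0,\frac34]$. The first midpoint tried by the search in [1] is $s=\frac34$, where $\boldsymbol\theta(s)$ has support $\{3\}$. This support yields $s'=\sqrt{3/8}$, which lies in the same interval $(0,\frac34]$ as $s$. The stopping test of [1] accepts it, although $g(s')=-\frac38$. The interior support $\mathcal A_0=\{1,2,3\}$ yields the true zero $1/\sqrt2$. For trial values that are not breakpoints, the two choices of support coincide, and Theorem 3 contains the stopping condition of [1].

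## 5 Conclusion

The screening guarantee of Zhao, Liu, and Cox follows from two applications of one clipping inequality. Applied to the margins, it gives the variational inequality directly from the training problem. Applied to a feature, it turns the exact bound over $\mathbf K$ into a Cauchy–Schwarz estimate. The squared length of the clipped feature is visibly piecewise quadratic, which gives monotonicity and the stopping condition. The set $\mathbf K$, the bounds, and the order of the cost are those of the original result.
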